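\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dlin}{d^{\mathrm{lin}}}
\newcommand{\dlog}{d^{\mathrm{log}}}
\newcommand{\Nmin}{N_1^{\min}}

\title{Assessment Voting with a Sequential Second Round:\\ The Smallest Assessment Group in Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Assessment Voting, a randomly drawn and subsidized group votes first, all other citizens may then vote at cost $c$, and the majority of all ballots decides. Assuming that the group votes sincerely, Gersbach, Mamageishvili and Tejada showed that a group of order $1/c^2$ makes it very likely that the majority's alternative wins and that nobody else votes. We obtain the same outcome with much smaller groups by calling second-round citizens one at a time and choosing what they are told. If the running count is public, a group of order $\ln(1/c)$ suffices for every size of the electorate, provided that $c$ avoids a countable set or that indifferent citizens abstain. Without this proviso, order $1/c$ suffices. If the count is hidden, except for private alerts sent at a generic rate near the end, the dependence on $c$ disappears. In every equilibrium of a sufficiently large electorate, the group then needs to be no larger than if its own decision were final. No smaller group of fixed size can give the same guarantee.

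\medskip
\noindent\textbf{Keywords:} costly voting; sequential voting; disclosure; Poisson games

\noindent\textbf{JEL Classification:} C72; D72; D82
\end{abstract}

\section{Introduction}

How many citizens must be paid to vote, so that a referendum follows the majority while everybody else stays at home? If a random sample could decide alone, this would be a question of statistics. In a democracy, however, the citizens outside the sample keep their right to vote, and they may use it to overturn the sample's decision. When voting is costly, those who choose to turn out are a poor guide to the preferences of the population \citep{PR85,TY10}. The sample therefore has two tasks. It must identify the majority, and it must produce a lead that nobody wishes to challenge.

\citet{GMT17}, henceforth GMT, study this problem for \emph{Assessment Voting} (AV).\footnote{The journal version is \citet{GMT21}. We refer to the numbering of the 2017 version.} An \emph{Assessment Group} (AG) of $N_1$ random citizens votes with a subsidy, and its result is published. The other citizens then decide simultaneously whether to vote at cost $c$, and all ballots are added up. GMT's main theorem says that if $N_1$ is large enough, then with probability at least $1-\varepsilon$ the members of AG vote sincerely, nobody else votes, and the majority's alternative wins. We call this the \emph{target outcome}. If $\delta$ is the majority's margin in the population, the size they require is asymptotic to $1/(2\pi c^2\delta)$ as $c\to0$. For small costs, almost all of it serves the second task. With $c=0.005$, $\delta=0.15$ and $\varepsilon=0.01$, GMT's group has 47,160 members, although about 240 would identify the majority.

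We show that in a large electorate the second task need not cost a single additional member. We keep GMT's preferences, population model, first round and majority rule. Each citizen still has one vote, and nobody outside AG is paid or compelled. We change the conduct of the second round, in which citizens are now called one at a time.\footnote{Some change is needed. With a simultaneous second round, GMT's size is asymptotically exact as $c\to0$; see Remark~\ref{rem:sim}.} We consider two disclosure rules.
\begin{enumerate}
\item \emph{Open count.} Each citizen sees what all earlier citizens did.
\item \emph{Late alerts.} Citizens learn nothing about the second-round count, with one exception. If one of the last few citizens is called while the first-round winner is not ahead, he may be told privately what the lead is and how many citizens remain.
\end{enumerate}
Both rules treat the alternatives symmetrically.

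Under the open count, the target outcome has probability above $1-\varepsilon$ whenever
\[
N_1\ \ge\ \frac{\ln(1/c)+2\ln(2/\varepsilon)}{\delta^2}+\frac4\delta+1 ,
\]
for every expected size of the electorate (Theorem~\ref{thm:open}). This holds in the equilibrium in which indifferent citizens abstain, which is the only equilibrium for all but countably many $c$. In the example above, the exact form of our bound gives 702 members. A weaker bound, of order $1/c$, holds for all costs and all equilibria.

Under late alerts sent at a generic rate, a lead of \emph{one vote} is enough. In every equilibrium, the probability that anyone challenges it tends to zero as the electorate grows. In a sufficiently large electorate, the smallest size of AG that delivers the target outcome with probability above $1-\varepsilon$ is therefore exactly the smallest sample size at which a majority vote errs with probability below $\varepsilon$ (Theorem~\ref{thm:alerts}). This number does not depend on $c$, and no organization of the second round can reduce it. The required size of the electorate does depend on $c$, and we have no practical estimate of it. As in GMT, sincere voting in the first round is an assumption of both theorems. We examine its consistency with incentives in Section~\ref{S:ext}.

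Both results come from one observation. A vote that raises the lead from $d-1$ to $d$ and a vote that lowers it from $d$ to $d-1$ are worth the same to the citizens who cast them. Call this value the \emph{stake} at $d$. Under backward induction the stakes behave like piles of sand: a stake above $c$ is passed on to the neighboring leads. Under the open count the sand drifts towards the leads at which the minority is ahead, so the stake falls exponentially in the majority's lead. Late alerts place a wall at the lead of one vote, and the sand spreads out on the other side until every stake is below $c$. A citizen who has no reason to think that the end is near then abstains.\footnote{The dynamics is a biased variant of the toppling rule of \citet{Zhang89}, which \citet{FL10} study as a growth model. Bounding the number of toppled sites by the mass they leave with their neighbors, as in our Lemma~\ref{lem:sand}, is a standard device in that literature. The conserved quantity behind Proposition~\ref{prop:open} is the classical gambler's-ruin martingale.}

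The closest work is that of GMT and two sequels. \citet{MT23} release the turnout of an early group, but not its tally, and find an equilibrium in which each alternative wins with probability one half. \citet{GST25} ask for which costs the majority prevails in every equilibrium when some citizens always vote. Sequential voting with costs or abstention has been studied by \citet{Batt05} with common values, by \citet{DE10} with complete information, and by \citet{BBM15}, who look for a welfare-optimal procedure with private values. \citet{Vor20} and \citet{YAB24} consider the disclosure of interim results. The idea of shaping incentives by keeping agents unsure of their place in a sequence appears in \citet{GS09} and \citet{GM19}. To our knowledge, the thresholds obtained here are new.

Section~\ref{S:model} describes the model, and Section~\ref{S:analysis} contains the main results. Section~\ref{S:welfare} turns to welfare, Section~\ref{S:ext} gives two extensions, and Section~\ref{S:concl} closes with open questions. Proofs are in Appendices A and B.

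\section{Model}\label{S:model}

\subsection{Set-up}

The environment is that of GMT. A society chooses between $A$ and $B$. Independently of all others, each citizen is of type $A$ with probability $p\in(1/2,1)$ and of type $B$ with probability $q=1-p$. Types are private, and $p$ is commonly known. We write
\[
\delta=p-q,\qquad r=p/q .
\]
A citizen obtains utility $1$ if the alternative of his type is chosen and $0$ otherwise. Casting a ballot costs him $c\in(0,1/2)$.

There are $N_1$ members of AG, whose cost of voting is refunded, and $N_2$ other citizens. The number $N_2$ is Poisson with mean $n_2>0$, is independent of the types, and is not known to the citizens. The \emph{lead} is the number of ballots for $A$ minus the number for $B$, counting both rounds. Ties are broken by a fair coin. If the final lead is $d$, then $A$ is thus chosen with probability
\[
u(d)=\one\{d>0\}+\tfrac12\one\{d=0\}.
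\]

\subsection{A sequential second round}

The first-round result is published. The other citizens are then called in a uniformly random order, with \emph{ranks} $1,\dots,N_2$. When called, a citizen learns his rank and irrevocably votes for $A$, votes for $B$, or abstains.

Under the \emph{open count}, he also observes the actions of all earlier ranks.

\emph{Late alerts} use a rate $\theta\in(0,1)$ and a window length $T=\lceil n_2^{1/10}\rceil$, both commonly known. The \emph{provisional winner} is the alternative that leads after the first round. If that round is tied, it is named by a public coin toss. The election authority holds the electoral roll and knows $N_2$. Suppose that a citizen is among the last $T$ to be called, and that the provisional winner is not strictly ahead at that moment. Then with probability $\theta$, independently of everything else, he receives a private \emph{alert}. It states the current lead and the number of citizens after him. In all other cases he is \emph{unalerted} and receives no message.

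We call $\theta$ \emph{generic} if it is not a root of a nonzero polynomial with coefficients in the field $\mathbb{Q}(c,p)$. This excludes only countably many values, and it serves to rule out indifference. The authority need not know $c$ or $p$ to comply. A rate drawn uniformly once and for all is generic with probability one, and $\theta=1/e$ is generic for all rational $c$ and $p$.

\subsection{Equilibrium concept and information}

Following GMT, we assume that all members of AG vote for their preferred alternative. The first-round lead $D$ is then a sum of $N_1$ independent variables that equal $+1$ with probability $p$ and $-1$ with probability $q$. If AG decided alone, it would choose $B$ with probability
\[
\rho(N_1)=\PP[D<0]+\tfrac12\PP[D=0].
\]
The \emph{target outcome} is the event that AG votes sincerely, no ballot is cast in the second round, and $A$ is chosen.

By an \emph{equilibrium} we mean a perfect Bayesian equilibrium of the second round, one for each first-round result. From his rank $j$, a citizen infers that $N_2\ge j$.\footnote{His own existence multiplies the prior weight of $N_2=m$ by $m$, and drawing rank $j\le m$ multiplies it by $1/m$.} Under the open count, the earlier actions tell him nothing more about $N_2$. Under late alerts, being unalerted has positive probability at every rank, so Bayes' rule applies, while an alerted citizen knows everything about the past that affects his payoff. We impose neither symmetry nor sincerity in the second round, and a strategy may use all available information. An equilibrium is \emph{lazy} if citizens abstain whenever abstention is among their best responses.

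\section{Analysis of Assessment Voting}\label{S:analysis}

We first find the leads that deter second-round turnout. We then ask how large AG must be to produce them.

\subsection{Second voting round}

With a simultaneous second round, GMT show that nobody votes once the lead reaches a threshold $d^*(c)$, where $d^*(c)\sim1/(2\pi c^2)$ as $c\to0$. For the open count, define
\[
\dlin=\left\lfloor\frac{1-c}{pc}\right\rfloor+1,
\qquad
\dlog=\left\lfloor\frac{\ln\big(1/(2qc)\big)}{\ln r}\right\rfloor+1 .
\]

\begin{proposition}\label{prop:open}
Let the count be open, let $n_2>0$, and let $d$ be the first-round lead.
\begin{enumerate}
\item[(i)] If $d\ge\dlin$, nobody votes in the second round in any equilibrium.
\item[(ii)] There is exactly one lazy equilibrium. If $c$ lies outside a countable set, which depends on $p$ and $n_2$, there is no other equilibrium.
\item[(iii)] In the lazy equilibrium, nobody votes in the second round if $d\ge\dlog$. For every $d$, alternative $B$ is chosen with probability at most $r^{-d}$.
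\end{enumerate}
\end{proposition}

To see where the logarithm comes from, let $V(d)$ be the probability that $A$ wins if the current citizen leaves the lead at $d$. The stake at $d$ is $g(d)=V(d)-V(d-1)$. Suppose that all stakes are nonnegative. At lead $d$, a lazy citizen of type $A$ votes if $g(d+1)>c$, and one of type $B$ votes if $g(d)>c$. Writing $\bar g(d)=g(d)\one\{g(d)>c\}$, the probability that $A$ wins before this citizen acts is
\begin{equation}\label{eq:V}
V(d)+p\,\bar g(d+1)-q\,\bar g(d).
\end{equation}
Taking differences, the stakes one step earlier are
\begin{equation}\label{eq:Phi}
(\Phi g)(d)=g(d)-\bar g(d)+p\,\bar g(d+1)+q\,\bar g(d-1).
\end{equation}
A stake above $c$ thus sends a share $p$ one step down and a share $q$ one step up. Since $p/r+qr=1$, this leaves $\sum_d r^dg(d)$ unchanged. The stake at $d$ can therefore never exceed a constant times $r^{-d}$.

Under the open count, small leads remain exposed to citizens who expect few others to follow them. Late alerts are designed to protect these leads too. Suppose that $A$ is the provisional winner, that unalerted citizens abstain, and that alerted citizens vote exactly when their stake exceeds $c$. Let $U_k(d)$ be the probability that $A$ wins when the lead is $d$ and $k$ citizens remain, all inside the window. Then $U_0=u$ and
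\begin{equation}\label{eq:U}
U_{k+1}(d)=U_k(d)+\theta\,\one\{d\le0\}\big(p\,\bar f_k(d+1)-q\,\bar f_k(d)\big),
\end{equation}
where $f_k(d)=U_k(d)-U_k(d-1)$ and $\bar f_k(d)=f_k(d)\one\{f_k(d)>c\}$. We use (\ref{eq:U}) to define $U_k$ for all $k\ge0$. The next lemma allows $p<1/2$, so that after relabeling it also covers the provisional winner $B$.

\begin{lemma}\label{lem:sand}
Let $p\in(0,1)$, $c\in(0,1/2)$, and let $\theta$ be generic. There are an integer $T_0$ and a number $\gamma\in(0,c]$ such that, for every integer $d$,
\begin{enumerate}
\item[(i)] $f_k(d)\ge0$ and $|f_k(d)-c|\ge\gamma$ for all $k\ge0$;
\item[(ii)] $f_k(d)\le c-\gamma$ for all $k\ge T_0$.
\end{enumerate}
\end{lemma}

By the lemma, a citizen who is sure to come before a long window abstains if all unalerted citizens do. This does not yet exclude equilibria in which unalerted citizens vote because they expect each other to. We exclude them by considering two cases. If unalerted turnout inside the window is very low, the alerted citizens still behave as in (\ref{eq:U}), and all stakes stay below $c$. If turnout before the window is high, the count is too noisy for a single ballot to matter. Whatever the strategies, only a few values of $N_2$ fall under neither case, and these values are unlikely.

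\begin{proposition}\label{prop:alerts}
Consider late alerts with a generic rate $\theta$. An equilibrium exists. There is $n_2^*=n_2^*(c,p,\theta)$ such that the following holds for all $n_2\ge n_2^*$, after every first-round result and in every equilibrium. Every unalerted citizen of rank at most $n_2+n_2^{2/3}$ abstains. Consequently, if the first round is not tied, then with probability at least $1-n_2^{-1/3}$ nobody votes in the second round.
\end{proposition}

As long as nobody challenges the first-round winner, no alert is ever sent. The alerts work only through what a challenger expects to follow his vote.

\subsection{First voting round}

Fix $\varepsilon\in(0,1/2)$ and let $\Lambda=\ln(2/\varepsilon)$. GMT convert a required lead $d$ into the group size
\[
H(d)=\left\lceil\frac{d\delta+\Lambda+\sqrt{\Lambda^2+2d\delta\Lambda}}{\delta^2}\right\rceil ,
\]
and their Theorem~1 applies to all $N_1\ge N_1^*=H(d^*(c))$. For their procedure there is little room for improvement.

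\begin{remark}\label{rem:sim}
Fix $p$ and $\kappa\in(0,1)$, and let $N_1=\lfloor\kappa/(2\pi c^2\delta)\rfloor$. If $c$ is small enough and $n_2\ge N_1/q$, the simultaneous second round has an equilibrium in which the target outcome has probability below $1/2$.
\end{remark}

The open count lowers the required size from quadratic to logarithmic in $1/c$.

\begin{theorem}\label{thm:open}
Let the count be open, and let $n_2>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $N_1\ge H(\dlin)$, the target outcome has probability above $1-\varepsilon$ in every equilibrium.
\item[(ii)] In the lazy equilibrium, which is the only equilibrium for all but countably many $c$, the same holds for all $N_1\ge H(\dlog)$, and
\[
H(\dlog)\le\frac{\ln(1/c)+2\ln(2/\varepsilon)}{\delta^2}+\frac4\delta+1 .
\]
\item[(iii)] In the lazy equilibrium, $A$ is chosen with probability at least $1-2\rho(N_1)$, for every $N_1$ and every $c$.
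\end{enumerate}
\end{theorem}

Now define
\[
\Nmin(\varepsilon,p)=\min\{N\ge1:\rho(N)<\varepsilon\}.
\]
This is the size AG would need if nobody else had the right to vote. It is odd, it is at most $2\ln(1/\varepsilon)/\delta^2+1$, and it does not involve $c$. Our main result is that late alerts attain it.

\begin{theorem}\label{thm:alerts}
Let $p\in(1/2,1)$ and $c,\varepsilon\in(0,1/2)$, and let $\theta$ be generic.
\begin{enumerate}
\item[(i)] There is $n_2^{**}=n_2^{**}(\varepsilon,c,p,\theta)$ with the following property. For all $n_2\ge n_2^{**}$ and all odd $N_1\ge\Nmin(\varepsilon,p)$, the target outcome has probability above $1-\varepsilon$ in every equilibrium under late alerts.
\item[(ii)] If $N_1<\Nmin(\varepsilon,p)$, the target outcome has probability at most $1-\varepsilon$, whatever the timing, information and behavior in the second round.
\end{enumerate}
\end{theorem}

Table~\ref{tab} compares the three sizes for parameters used by GMT. The gain from the open count is large when voting is cheap. When voting is expensive and the society is almost evenly split, GMT's threshold is already small, and our bound for the open count need not improve on it.

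\begin{table}[htb]
\centering\small
\begin{tabular}{cc|rr|rr|r}
 & & \multicolumn{2}{c|}{Simultaneous (GMT)} & \multicolumn{2}{c|}{Open count} & Late alerts\\
$c$ & $\delta$ & lead & size & lead & size & size\\ \hline
0.005 & 0.05 & 6,367 & 152,788 & 54 & 6,211 & $\approx$ 2,160\\
0.005 & 0.15 & 6,367 & 47,160 & 19 & 702 & $\approx$ 240\\
0.01 & 0.05 & 1,592 & 45,769 & 47 & 5,971 & $\approx$ 2,160\\
0.01 & 0.15 & 1,592 & 13,097 & 16 & 668 & $\approx$ 240\\
0.1 & 0.05 & 16 & 4,858 & 18 & 4,933 & $\approx$ 2,160\\
0.1 & 0.15 & 16 & 668 & 9 & 585 & $\approx$ 240\\ \hline
\end{tabular}
\caption{Sufficient leads and sizes of AG for $\varepsilon=0.01$. The open count refers to the lazy equilibrium and uses the lead $\min\{\dlin,\dlog\}$. The last column is a normal approximation of $\Nmin$ and applies only to sufficiently large electorates.}
\label{tab}
\end{table}

\section{Welfare Analysis}\label{S:welfare}

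In the target outcome, the total cost of voting is $cN_1$. Fix $p$ and $\varepsilon$ and let $c\to0$. With GMT's group size, this cost grows like $1/(2\pi c\delta)$, so cheaper ballots make the procedure more expensive. With the size in Theorem~\ref{thm:open}(ii) it is $O(c\ln(1/c))$, and with the size in Theorem~\ref{thm:alerts} it is $c\,\Nmin$. Both tend to zero.

GMT also compare expected average utility, net of voting costs, across procedures. As the electorate grows, it tends to $1/2$ under voluntary one-round voting and to $p-c$ under compulsory one-round voting. Let $W^{AV}$ be the same quantity under late alerts, with the costs of AG included.

\begin{corollary}\label{cor:welfare}
Fix an odd $N_1$ and a generic $\theta$. As $n_2\to\infty$, we have $W^{AV}\to p-\delta\rho(N_1)$, uniformly over equilibria. This limit exceeds $1/2$ for every odd $N_1$. It exceeds $p-c$ if and only if $\delta\rho(N_1)<c$.
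\end{corollary}

In a large enough electorate, an Assessment Group with a single member thus already does better than voluntary one-round voting.

\section{Extensions}\label{S:ext}

We first ask whether the members of AG wish to vote sincerely once they anticipate the second round.

\begin{proposition}\label{prop:sincere}
Suppose that all other members of AG vote sincerely. Under the open count with the lazy equilibrium, sincere voting is a best response for the remaining member. Under late alerts with a generic rate and a fixed odd $N_1$, it is his unique best response for all large enough $n_2$, whichever equilibrium follows.
\end{proposition}

Second, the countable set of costs in Theorem~\ref{thm:open} comes from the assumption that all citizens have exactly the same cost.

\begin{proposition}\label{prop:costs}
Let the count be open. Suppose that second-round costs are private and are drawn, independently of each other and of everything else, from an atomless distribution on $[c,c']$, where $0<c<c'<1/2$. Then the equilibrium is unique up to null sets of costs, and it satisfies the bounds in parts (ii) and (iii) of Theorem~\ref{thm:open}.
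\end{proposition}

\section{Conclusion}\label{S:concl}

The large group that AV needs at low voting costs is due to the way its second round is run. An open count reduces the size to order $\ln(1/c)$ for every electorate, if $c$ is generic or indifferent citizens abstain. In sufficiently large electorates, late alerts reduce it to the statistical minimum.

The two results have different strengths. The open count is simple, and its bounds are explicit. Late alerts give the exact optimum, but our proof uses a common voting cost, private messages, and the citizens' uncertainty about $N_2$. It also gives no useful estimate of $n_2^*$, because it does not control $T_0$ and $\gamma$ in Lemma~\ref{lem:sand}. We do not know whether the minimum can be attained with public messages alone, or with an electorate whose size is polynomial in $1/c$.

\appendix
\section*{Appendix A}

This appendix proves the results of Sections~\ref{S:analysis} and~\ref{S:welfare}. We identify a vote for $A$, a vote for $B$ and abstention with the actions $+1$, $-1$ and $0$, and we write $\pi_m=\PP[N_2=m]$.

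\begin{proof}[Proof of Proposition \ref{prop:open}]
Let $\lambda_k=\PP[N_2\ge k+1\mid N_2\ge k]$. Since $\pi_{m+1}\le n_2\pi_m/(k+1)$ for $m\ge k$, we have $\lambda_k\le n_2/(k+1)$. Hence $\lambda_k\to0$.

\medskip\noindent\textbf{Part (i).}
Define
\[
b(d)=\min\big\{1,\max\{0,\,1-pc(d+1)\}\big\}.
\]
This function is nonincreasing and satisfies $b(d-1)-pc\le b(d)$. It also satisfies $1-u(d)\le b(d)$, because $pc<1/2$.

Fix an equilibrium. For a history $h$ of $k$ second-round actions, let $d(h)$ be the lead, and let $W(h)$ be the probability that $B$ wins given $h$ and $N_2\ge k$. Let $E_k\in[0,1]$ be the supremum of $\max\{0,W(h)-b(d(h))\}$ over these histories. We show that $E_k=0$.

Take such an $h$, with lead $d$. Let $w_0=W(h,0)$ and $w^*=\max_xW(h,x)$, where $x$ ranges over the next citizen's actions. Then
\[
w_0\le b(d)+E_{k+1},\qquad w^*\le b(d-1)+E_{k+1}.
\]
Let $\tilde w$ be the expectation of $W(h,x)$ under his strategy. Type $A$ only uses actions with $W(h,x)\le w_0$. If type $B$ abstains for sure, then $\tilde w\le w_0$. Otherwise $w^*\ge w_0+c$, and so $\tilde w\le pw_0+qw^*\le w^*-pc$. In both cases $\tilde w\le b(d)+E_{k+1}$. Since
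\[
W(h)=(1-\lambda_k)(1-u(d))+\lambda_k\tilde w,
\]
we obtain $E_k\le\lambda_kE_{k+1}$. Iterating gives $E_k=0$.

If $d\ge\dlin$, then $b(d-1)<c$. At lead $d$, all three actions therefore give $B$ a winning probability in $[0,c)$, and abstention is strictly optimal for both types. The lead stays at $d$, and the argument applies to every later citizen.

\medskip\noindent\textbf{Part (ii).}
Call a citizen \emph{myopic} if he acts as he would if he were sure to be last. That is, type $A$ votes for $A$ at leads $-1$ and $0$, type $B$ votes for $B$ at leads $0$ and $1$, and otherwise both abstain. Choose $K\ge1$ such that $2\lambda_k<\min\{c,1/2-c\}$ for all $k\ge K$. For a last citizen, a ballot changes the winning probability of his alternative by $-1/2$, $0$ or $1/2$. For a citizen of rank $k\ge K$, the change is within $2\lambda_k$ of that value, whatever the others do. So myopic behavior is his unique best response.

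Let $V_k(d)$ be the probability that $A$ wins, given that $N_2\ge k$ and that the lead after $k$ actions is $d$. Let $g_k(d)=V_k(d)-V_k(d-1)$. For $k\ge K$ this is well defined, since later behavior depends on the history only through the lead. For these $k$ we have $V_k(d)=u(d)$ if $|d|\ge2$, so $g_k$ vanishes outside $\{-1,0,1,2\}$. Moreover $g_k\ge0$, because
\[
g_k(-1)=V_k(-1),\qquad g_k(2)=1-V_k(1),\qquad g_k(0),\,g_k(1)\ge\tfrac12-2\lambda_k .
\]

Now go backwards. Suppose that $V_{k+1}$ depends only on the lead, and that $g_{k+1}$ is nonnegative with finite support. For rank $k+1$, an insincere ballot is then strictly worse than abstention. His only lazy best response is to vote sincerely exactly when his stake exceeds $c$. So $V_k$ depends only on the lead, and by (\ref{eq:V}) and (\ref{eq:Phi}),
\begin{equation}\label{eq:rec}
g_k=(1-\lambda_k)\,g^u+\lambda_k\,\Phi g_{k+1},
\end{equation}
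where $g^u(0)=g^u(1)=1/2$ and $g^u$ vanishes elsewhere. In particular, $g_k$ is nonnegative with finite support. This proves that there is exactly one lazy equilibrium. Equation (\ref{eq:rec}) holds in it for all $k\ge0$.

Consider the pure strategy profiles that depend only on type, rank and lead, and that differ from myopic behavior at finitely many such triples. They form a countable family that does not depend on $c$. Each of them generates countably many stakes $g_k(d)$, which depend only on the profile, $p$ and $n_2$. Let $\mathcal C$ be the countable set of all these stakes. The lazy equilibrium belongs to the family. If $c\notin\mathcal C$, every best response in the backward induction above is therefore strict, and there is no other equilibrium.

\medskip\noindent\textbf{Part (iii).}
For any $g$ with finite support, (\ref{eq:Phi}) gives
\[
\sum_dr^d(\Phi g)(d)=\sum_dr^dg(d)+\Big(-1+\frac pr+qr\Big)\sum_dr^d\bar g(d)=\sum_dr^dg(d).
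\]
Let $M_k=\sum_dr^dg_k(d)$. Since $\sum_dr^dg^u(d)=(1+r)/2=1/(2q)$, equation (\ref{eq:rec}) yields
\[
M_k-\frac1{2q}=\lambda_k\Big(M_{k+1}-\frac1{2q}\Big).
\]
For $k\ge K$ we have $0\le M_k\le r^2$. Iterating therefore gives $M_k=1/(2q)$ for all $k$. As the stakes are nonnegative, $g_k(d)\le r^{-d}/(2q)$. If $d\ge\dlog$, both $g_k(d)$ and $g_k(d+1)$ are thus below $c$ for all $k$, and nobody votes at lead $d$. Finally,
\[
1-V_0(d)=\sum_{x>d}g_0(x)\le\frac{r^{-(d+1)}}{2q}=\frac{r^{-d}}{2p}\le r^{-d}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sand}]
We have $f_0(0)=f_0(1)=1/2$, and $f_0$ vanishes elsewhere. Taking differences in (\ref{eq:U}) gives $f_k(d)=0$ for $d\ge2$, and
\begin{align*}
f_{k+1}(1)&=f_k(1)-\theta p\,\bar f_k(1)+\theta q\,\bar f_k(0),\\
f_{k+1}(d)&=f_k(d)-\theta\bar f_k(d)+\theta p\,\bar f_k(d+1)+\theta q\,\bar f_k(d-1)\qquad(d\le0).
\end{align*}
Regard $f_k(d)$ as a mass at site $d$, and say that $d$ \emph{topples} at step $k$ if $f_k(d)>c$. A toppling site sends a share $\theta p$ of its mass to $d-1$. If $d\le0$, it also sends a share $\theta q$ to $d+1$. No other mass moves. Hence all masses are nonnegative and sum to one.

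Let $\mu=\min\{p,q\}$, and consider a pair of sites $\{d-1,d\}$ with $d\le1$. At a step at which one of them topples, the other receives at least $\theta\mu c$. At a step at which neither topples, the mass of the pair does not fall. So once $d$ has toppled, the pair holds at least $\theta\mu c$ forever. Each site lies in at most two pairs, and so at most $2/(\theta\mu c)$ sites ever topple.

Suppose that some site topples infinitely often, and let $d$ be the smallest one. Then $d-1$ receives at least $\theta pc$ infinitely often and loses mass only finitely often. This is impossible, since the total mass is one. Hence there is a step $T_0$ from which on nothing topples, and $f_k=f_{T_0}\le c$ for all $k\ge T_0$.

By induction on $k$, each $f_k(d)$ equals $P(\theta)$ for some polynomial $P$ with coefficients in $\mathbb Q(p)$ and constant term $f_0(d)\in\{0,1/2\}$. Since $0<c<1/2$, the polynomial $P-c$ is nonzero. As $\theta$ is generic, $f_k(d)\ne c$. The numbers $f_k(d)$ take only finitely many values, and one of them is $0$. Thus $\gamma=\min_{k,d}|f_k(d)-c|$ lies in $(0,c]$, and both claims follow.
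\end{proof}

The next proof uses the Kolmogorov--Rogozin inequality \citep{Ro61} in the following form. There is an absolute constant $C$ such that, for independent integer-valued random variables $X_1,\dots,X_\ell$,
\begin{equation}\label{eq:KR}
\max_x\PP\Big[\sum_iX_i=x\Big]\le C\Big(\sum_i\big(1-\max_x\PP[X_i=x]\big)\Big)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:alerts}]
Fix the first-round result and the provisional winner. After relabeling if necessary, the provisional winner is $A$ and $p\in(0,1)$. At the end, we take the larger of the thresholds for the two labelings. Let $d$ be the first-round lead, let $\mu=\min\{p,q\}$, and take $T_0$ and $\gamma$ from Lemma~\ref{lem:sand}.

\medskip\noindent\textbf{Step 1: Existence.}
An information set consists of a rank, a type, and either an alert or no message. There are countably many, so the strategy profiles form a countable product of simplices. This is a compact convex subset of a locally convex Hausdorff space.

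The payoff of each action at each information set is continuous in the profile. For an alerted citizen, it is a polynomial in finitely many coordinates. For an unalerted citizen of rank $j$, it is a ratio of two uniformly convergent series of such polynomials, indexed by the value of $N_2$, and the denominator is at least $\PP[N_2\ge j+T]>0$. The best-response correspondence therefore has a closed graph and nonempty convex values. By the theorem of \citet{Gl52}, such a correspondence has a fixed point.

\medskip
From now on, let $n_2\ge1$ be so large that $T\ge T_0$, and fix any equilibrium. Let $\xi_i$ be the action that rank $i$ takes if he is unalerted. It is determined by his type and his own randomization. So the $\xi_i$ are independent of each other, of $N_2$, and of the authority's random draws. Put
\[
\tau_i=\PP[\xi_i\ne0],\qquad s_m=\sum_{i=1}^m\tau_i,\qquad L=1+\frac{4C^2(2T+3)^2}{\mu c^2}.
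\]
Call an integer $m\ge T$ \emph{quiet} if $s_m-s_{m-T}\le\gamma/4$, \emph{noisy} if $s_{m-T}\ge L$, and \emph{exceptional} if it is neither. For $0\le k\le T$, let $U_k^m(x)$ be the equilibrium probability that $A$ wins if $N_2=m$, the lead is $x$, and $k$ citizens remain. This is well defined, because the past affects the remaining citizens' messages only through the lead.

\medskip\noindent\textbf{Step 2: Quiet values.}
Let $m$ be quiet. We claim that
\begin{equation}\label{eq:close}
\sup_x|U_k^m(x)-U_k(x)|\le s_m-s_{m-k}\qquad(0\le k\le T).
\end{equation}
For $k=0$ both functions equal $u$. Suppose that (\ref{eq:close}) holds for some $k<T$. Its right-hand side is at most $\gamma/4$, so $U^m_k(x)-U^m_k(x-1)$ is within $\gamma/2$ of $f_k(x)$ for every $x$.

If the citizen of rank $m-k$ is alerted, he knows $m$, $k$ and the lead, and he evaluates his actions with $U_k^m$. By Lemma~\ref{lem:sand}(i), an insincere ballot gains him at most $\gamma/2<c$. A sincere ballot gains him more than $c$ if the corresponding $f_k(x)$ exceeds $c$, and less than $c$ otherwise. So he acts exactly as in (\ref{eq:U}). If he is unalerted, he plays $\xi_{m-k}$, whereas (\ref{eq:U}) has him abstain. His action thus differs from the one in (\ref{eq:U}) with probability at most $\tau_{m-k}$. All values lie in $[0,1]$, so the error grows by at most $\tau_{m-k}$. This proves (\ref{eq:close}).

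By (\ref{eq:close}) for $k=T$ and Lemma~\ref{lem:sand},
\begin{equation}\label{eq:flat}
|U_T^m(x)-U_T^m(x-1)|\le f_T(x)+\gamma/2\le c-\gamma/2\qquad\text{for all }x.
\end{equation}

\medskip\noindent\textbf{Step 3: The effect of a ballot cast before the window.}
Fix a rank $j$ and a ballot $a\in\{-1,+1\}$, and condition on $N_2=m\ge j+T$. No rank up to $m-T$ is alerted. Relative to abstention, the ballot changes the probability that $A$ wins by
\[
\Delta_m=\EE\big[U_T^m(d+S+a)-U_T^m(d+S)\big],\qquad S=\sum_{i\le m-T,\ i\ne j}\xi_i .
\]
We claim that
\begin{equation}\label{eq:Delta}
|\Delta_m|\le c-\gamma/2\qquad\text{unless $m$ is exceptional.}
\end{equation}
For quiet $m$, this follows from (\ref{eq:flat}). So let $m$ be noisy.

The two types of an unalerted citizen hold the same beliefs. Type $A$ casts a given ballot only if it raises the probability that $A$ wins by at least $c$, and type $B$ only if it lowers that probability by at least $c$. Hence each ballot is used by at most one type, and both $\PP[\xi_i=1]$ and $\PP[\xi_i=-1]$ are at most $1-\mu$. It follows that
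\[
1-\max_x\PP[\xi_i=x]\ge\min\{\mu,\tau_i\}\ge\mu\tau_i .
\]
Since $U_T^m(x)=u(x)$ for $|x|>T$, the difference inside $\Delta_m$ vanishes unless $|d+S|\le T+1$. Using (\ref{eq:KR}) and $\tau_j\le1$, we obtain
\[
|\Delta_m|\le(2T+3)\max_x\PP[S=x]\le\frac{(2T+3)\,C}{\sqrt{\mu(L-1)}}=\frac c2\le c-\frac\gamma2 .
\]

\medskip\noindent\textbf{Step 4: Few values are exceptional.}
If $m$ is exceptional, the $\tau_i$ in its window $m-T<i\le m$ sum to more than $\gamma/4$. Moreover, each $i$ in this window satisfies $s_i\le s_{m-T}+T<L+T$. The $\tau_i$ with $s_i<L+T$ sum to at most $L+T$, and each $i$ lies in at most $T$ windows. So there are at most $4T(L+T)/\gamma$ exceptional values. Put
\[
R=T+\frac{4T(L+T)}{\gamma}.
\]
Then $R=O(T^3)=O(n_2^{3/10})$, with constants that depend only on $c$, $p$ and $\theta$.

\medskip\noindent\textbf{Step 5: No single value is likely.}
Let $j\le n_2+n_2^{2/3}$. Among $m\ge j$, the probability $\pi_m$ is largest at $m_0=\max\{j,\lfloor n_2\rfloor\}$. For $1\le i\le n_2^{1/3}$,
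\[
\frac{\pi_{m_0+i}}{\pi_{m_0+i-1}}=\frac{n_2}{m_0+i}\ge\frac1{1+2n_2^{-1/3}} .
\]
Hence $\pi_{m_0+i}\ge e^{-2}\pi_{m_0}$ for all integers $0\le i\le n_2^{1/3}$. There are at least $n_2^{1/3}$ such integers, so
\begin{equation}\label{eq:diffuse}
\PP[N_2=m\mid N_2\ge j]\le e^2n_2^{-1/3}\qquad\text{for all }m.
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
Let $j\le n_2+n_2^{2/3}$, and let $G$ be the event that $N_2\ge j+T$ and $N_2$ is not exceptional. By Step~4 and (\ref{eq:diffuse}),
\[
\PP[G\mid N_2\ge j]\ge1-e^2Rn_2^{-1/3}.
\]
On $G$, rank $j$ is certainly unalerted. Learning that he is unalerted can therefore only raise the probability of $G$, and it does not alter the distribution conditional on $G$. By (\ref{eq:Delta}), either ballot changes the probability that $A$ wins by at most
\[
c-\frac\gamma2+e^2Rn_2^{-1/3}
\]
in absolute value. Since $R=O(n_2^{3/10})$, this is below $c$ for all $n_2$ above a threshold that depends only on $c$, $p$ and $\theta$. For these $n_2$, both types of rank $j$ abstain when unalerted.

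Suppose finally that $d>0$ and $N_2\le n_2+n_2^{2/3}$. By induction on the rank, the lead stays at $d$, nobody is alerted, and nobody votes. By Chebyshev's inequality, $\PP[N_2>n_2+n_2^{2/3}]\le n_2^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sim}]
GMT's Lemma~2 and its proof show the following. Let $d>2$, $c\le d^de^{-d}/d!$ and $qn_2\ge d$. Then the simultaneous second round has an equilibrium in which type $A$ abstains and the number $Y$ of ballots for $B$ is Poisson with $\PP[Y\in\{d-1,d\}]=2c$.

As $c\to0$, we have $2\pi c^2D\to\kappa$ in probability. By Stirling's formula, with probability tending to one, $d=D$ satisfies these conditions as well as $(d-1)!>1/c$. The last inequality forces $\EE[Y]>1$, since otherwise $2c\le2/(d-1)!$. So somebody votes in the second round with probability at least $1-1/e-o(1)$, which exceeds $1/2$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
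We convert leads into group sizes as GMT do. If $d\ge1$ and $N_1\ge H(d)$, then $N_1\delta>d$ and $(N_1\delta-d)^2\ge2N_1\Lambda$. The inequality of \citet{Ho63} states that $\PP[D\le N_1\delta-t]\le e^{-t^2/(2N_1)}$ for $t\ge0$. It gives $\PP[D<d]\le e^{-\Lambda}<\varepsilon$. Together with Proposition~\ref{prop:open}, this proves (i) and the first claim of (ii).

Since $\sqrt{\Lambda^2+2d\delta\Lambda}\le\Lambda+d\delta$, we have $H(d)\le2d/\delta+2\Lambda/\delta^2+1$. Moreover, $1/(2qc)=r/(2pc)\le r/c$ and $\ln r=\ln\frac{1+\delta}{1-\delta}\ge2\delta$. Hence $\dlog\le2+\ln(1/c)/(2\delta)$, which gives the bound in (ii).

For (iii), note that $r^{-d}\,\PP[D=d]=\PP[D=-d]$. By Proposition~\ref{prop:open}(iii), the probability that $B$ is chosen is at most
\[
\PP[D\le0]+\sum_{d>0}r^{-d}\,\PP[D=d]=\PP[D\le0]+\PP[D<0]=2\rho(N_1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alerts}]
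We first recall the classical properties of $\rho$. Let $D_N$ be the lead among $N$ sincere voters. If $N$ is odd,
\[
\rho(N+1)-\rho(N)=\tfrac12q\,\PP[D_N=1]-\tfrac12p\,\PP[D_N=-1]=0 .
\]
If $N$ is even, $\rho(N+1)-\rho(N)=(q-\tfrac12)\PP[D_N=0]<0$. Also, $\rho(N)\le e^{-N\delta^2/2}$ by Hoeffding's inequality. So $\rho$ is nonincreasing, and $\Nmin$ is odd and at most $2\ln(1/\varepsilon)/\delta^2+1$.

For (i), let $N_1\ge\Nmin$ be odd. Then $\PP[D>0]=1-\rho(N_1)\ge1-\rho(\Nmin)$. By Proposition~\ref{prop:alerts}, for $n_2\ge n_2^*$ the target outcome has probability at least
\[
\big(1-\rho(\Nmin)\big)\big(1-n_2^{-1/3}\big)
\]
in every equilibrium. Since $\rho(\Nmin)<\varepsilon$, this exceeds $1-\varepsilon$ for all large $n_2$. Neither $n_2^*$ nor this bound depends on $N_1$.

For (ii), the target outcome requires either $D>0$, or $D=0$ and a tie broken in favor of $A$. Its probability is thus at most $1-\rho(N_1)$, and $\rho(N_1)\ge\varepsilon$ when $N_1<\Nmin$.
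\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Since $N_1$ is odd, the first round is not tied. By Proposition~\ref{prop:alerts}, with probability tending to one uniformly over equilibria, only AG votes and its majority decides. The share of type $A$ in the population tends to $p$ in probability, and $cN_1/(N_1+N_2)$ tends to zero in probability. Utilities are bounded, so
\[
W^{AV}\to p\big(1-\rho(N_1)\big)+q\rho(N_1)=p-\delta\rho(N_1).
\]
This exceeds $p-\delta/2=1/2$, because $\rho(N_1)\le\rho(1)=q<1/2$. The comparison with $p-c$ is immediate.
\end{proof}

\section*{Appendix B}

This appendix proves the results of Section~\ref{S:ext}.

\begin{proof}[Proof of Proposition \ref{prop:sincere}]
A member of AG votes at no net cost, so he maximizes the winning probability of his alternative. In the lazy equilibrium of the open count, $g_0\ge0$. Thus $V_0$ is nondecreasing in the lead, and sincere voting is optimal.

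Consider late alerts with $n_2\ge n_2^*$, and let $\eta=n_2^{-1/3}+\PP[N_2<T]$, which tends to zero as $n_2\to\infty$. If the first round is not tied, its winner is chosen with probability at least $1-\eta$.

Suppose that it is tied, and label the provisional winner $A$. If $T\le N_2\le n_2+n_2^{2/3}$, all unalerted citizens abstain. By (\ref{eq:close}), the provisional winner is then chosen with probability $U_T(0)=1-f_T(1)>1/2$. Each alternative is the provisional winner with probability $1/2$. So after a tie, each is chosen with probability at least $(1-\eta)/4$.

The other $N_1-1$ members produce an even lead. It is zero with a probability $\beta>0$ that does not depend on $n_2$. In that event, a sincere vote gives the member's alternative a winning probability of at least $1-\eta$. For small $\eta$, either deviation gives at most $1-(1-\eta)/4$. Outside that event, his action does not affect the sign of the lead, so a deviation gains at most $\eta$. Sincere voting is therefore better by at least $\beta(1-5\eta)/4-\eta$, which is positive for large $n_2$.
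\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:costs}]
Let $F$ be the distribution function of the costs. In the proof of Proposition~\ref{prop:open}(ii), choose $K$ such that $2\lambda_k<\min\{c,1/2-c'\}$ for all $k\ge K$. All ranks from $K$ on are again myopic. At each step of the backward induction, a citizen whose stake is $g$ votes sincerely if his cost is below $g$ and abstains if it is above $g$. Equality has probability zero, so the equilibrium is unique up to null sets.

Equations (\ref{eq:V}), (\ref{eq:Phi}) and (\ref{eq:rec}) now hold with $\bar g(d)=F(g(d))\,g(d)$. Since $0\le\bar g\le g$, the stakes remain nonnegative. The computation of $M_k$ does not use the form of $\bar g$, so $M_k=1/(2q)$ as before. Nobody votes for a stake below $c$. Hence the bounds of Proposition~\ref{prop:open}(iii) hold, and the proof of Theorem~\ref{thm:open}(ii) and (iii) applies without change.
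\end{proof}

\end{document}
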